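# On the Cost of Boolean Rank in Exact Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard lifted inference conditions on a binary relation of Boolean rank $r$ over $m$ objects in time $m^{O(4^r)}$. Boolean rank has been compared to treewidth, which suggests that time $2^{O(r)}m^{O(1)}$ might be within reach. In this paper, we prove conditional lower bounds far above that target, for exact marginals in one fixed, domain-liftable Markov logic network with three logical variables. Under the Satisfiability Hypothesis, there is no algorithm with running time $2^{2^{O(r)}}m^{O(b^r)}$ for any $b<4$. Under the stronger hypothesis that satisfiability of $L$-bit formulas needs time $2^{L/\mathrm{polylog}\,L}$, even a leading factor of $2^{2^{2^{o(r)}}}$ is too small, and polynomial time is lost at rank $O(\log\log\log m)$. The same bounds hold for a fixed two-variable network with real weights, when marginals are required to a given number of bits. The proof stores a circuit in the *digits of the sizes* of a few classes of interchangeable objects.

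## 1 Introduction

Lifted inference treats interchangeable objects as a group, and reasons only about how many of them have each property. For Markov logic networks (MLNs) with two logical variables, this takes time polynomial in the number of objects [2]. Evidence on a binary relation can make all objects distinguishable, and conditioning on it is #P-hard [3].

Van den Broeck and Darwiche [1] found a tractable case. A relation of Boolean rank $r$ can be replaced by $2r$ unary relations. These split the objects into at most $4^r$ classes, so inference is polynomial for each fixed $r$. They compared this result to inference with bounded treewidth, and proposed to approximate evidence by low-rank matrices. The value of that proposal depends on how the cost grows with $r$. Treewidth only contributes a factor to the running time, whereas counting over $4^r$ classes takes time $m^{O(4^r)}$.

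Later work has left this gap open. Kůla et al. [5] handle evidence of bounded *treewidth* in two-variable models, at the price of a singly exponential factor. Zheng et al. [6] reduce the degree of lifted inference when the interactions between classes decompose well. Beame et al. [4] prove hardness for two-variable theories that are part of the input. We know of no published lower bound on how the cost of inference in a fixed model depends on the rank, beyond what follows from the hardness of unrestricted evidence.

Our *first contribution* is an unconditional reduction that trades rank against domain size. Given a circuit of size $N$ and a parameter $K\le N$, we count its satisfying assignments with marginal queries on $2^{O(N\log N/K)}$ objects and evidence of rank about $\frac12\log_2(K\log N)$. A formula is known to fit in a matrix of logarithmic rank, which is how Chandran et al. [11] obtained a doubly exponential bound for *computing* Boolean rank. Our rank can be as small as $O(\log\log N)$. There are then far fewer classes than gates, so the circuit must be stored in the class sizes. This also sets our problem apart from satisfiability with few vertex classes [12], where the signs of the literals can carry the instance.

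Our *second contribution* is the resulting pair of lower bounds for exact inference in a fixed, domain-liftable, three-variable MLN. Refutations of the Exponential Time Hypothesis were announced in October 2026 (see [8, 9]), and we do not use it. Under the weaker Satisfiability Hypothesis of Stearns and Hunt [7], we show that the base 4 in $m^{O(4^r)}$ cannot be lowered, even in exchange for an arbitrary doubly exponential factor. Under a quasilinear strengthening of that hypothesis, we also exclude a triply exponential factor. Both bounds extend to two logical variables if the weights are part of the input, or if they are fixed reals and the precision is part of the input.

Several tools are classical. Jones and Matijasevič [13] used binomial coefficients as bit masks. Multiplication as a parallel shift is familiar from word-level algorithms [15], and our routing is that of Beneš [14]. Our rectangle cover refines, for a particular graph, Alon's logarithmic covers of complements of bounded-degree graphs [16], using the idea of Berger codes [17].

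## 2 Encoding Circuits in Digits

We begin by turning a circuit into a small system of linear equations over large integers.

### 2.1 Background

An MLN consists of hard formulas and weighted formulas [19]. A world must satisfy all groundings of the hard formulas. Its weight has one factor $\exp(w)$ for each true grounding of a formula of weight $w$, and its probability is proportional to its weight. An MLN is *domain-liftable* if the marginals of ground literals, without evidence, can be computed in time polynomial in the number $m$ of objects.

Evidence $e$ on a binary predicate fixes all $m^2$ of its atoms, and so forms a Boolean matrix. A *factorization of size $r$* writes the set of 1-entries as a union of $r$ rectangles $A\times B$. The least such $r$ is the *Boolean rank*.

Circuits have binary AND gates and NOT gates, and their size counts both gates and inputs. We write $\log$ for $\log_2$ and $[n]$ for $\{0,\dots,n-1\}$.

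**Lemma 1** (Beneš [14]). *Every permutation of $\{0,1\}^d$ is a composition $\pi_{2d}\circ\dots\circ\pi_1$ of permutations, where $\pi_t$ changes no coordinate other than one coordinate $j_t$. The factors can be found in time $2^{O(d)}$.*

The usual statement has $2d-1$ factors, to which we append the identity.

### 2.2 Masked Systems

Fix a prime $p$. A *mask* is a nonnegative integer $\mu$ whose base-$p$ digits all lie in $\{0,1,p-1\}$. For an integer $x\ge0$, write $x\sqsubseteq\mu$ if each digit of $x$ is at most the corresponding digit of $\mu$.

Lucas' theorem [20] says that $\binom{\mu}{x}\equiv\prod_i\binom{\mu_i}{x_i}\pmod p$, where $\mu_i$ and $x_i$ are the digits. Since $\binom{p-1}{a}\equiv(-1)^a$ for $0\le a<p$, we obtain the following.

**Lemma 2.** *For a mask $\mu$, the coefficient $\binom{\mu}{x}$ is $\pm1$ modulo $p$ if $x\sqsubseteq\mu$, and $0$ modulo $p$ otherwise.*

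**Example 1.** Take $p=2$ and a class of $5=101_2$ objects. The numbers of ways to give a property to $x=0,\dots,5$ of them are $1,5,10,10,5,1$. These are odd exactly for $x\in\{000_2,001_2,100_2,101_2\}$. Modulo 2, the class behaves as two independent bits, at positions selected by its size.

A *masked system* with multiplier $c\ge0$ is a set of homogeneous linear equations over the integers. Each equation has at most eight terms, with coefficients in $\{1,-1,c\}$. Each variable $x$ occurs in some equation, has a mask $\mu$, and is either *free* (it must satisfy $x\sqsubseteq\mu$) or *pinned* (it must equal $\mu$). The system has *range* $R\ge2$ if $c$ and all masks are less than $R$.

### 2.3 Packing a Circuit into Few Equations

**Lemma 3.** *Consider a circuit of size $N$, a prime $p$, and a power of two $K$ with $4\le K\le N$. In polynomial time one can build a masked system with $O(K\log N)$ equations whose solutions are in bijection with the satisfying assignments of the circuit. It has a range $R$ with $2^{N/K}\le R\le(p\log N)^{O(N/K)}$.*

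*Proof.* **Bits.** We first describe the circuit by equations over $\{0,1\}$. For every input or gate $x$, add a variable $\bar x$ and the equation $x+\bar x=1$. A NOT gate $z$ with input $x$ gives $x+z=1$. An AND gate $z$ with inputs $x,y$ gives
$$\bar x+z+z_1=1,\qquad \bar y+z+z_2=1,\qquad x+z_2+z_3=1,$$
with new variables $z_1,z_2,z_3$. For each $x,y$ these have exactly one solution, and it has $z=xy$. Require the output to equal 1.

Add $o+o+o+o'=1$, which forces $o=0$ and $o'=1$, and use $o$ to pad every left side to four terms. Repeat equations until their number $Q$ is a power of two, with $N\le Q=O(N)$. Put $2^D=4Q$.

Give term $j\in[4]$ of equation $i\in[Q]$ the position $i+jQ$. Let the permutation $\sigma$ cycle through the positions of each variable. Satisfying assignments now correspond bijectively to vectors $y\in\{0,1\}^{2^D}$ with
$$y_i+y_{i+Q}+y_{i+2Q}+y_{i+3Q}=1\quad(i\in[Q]),\qquad y_{\sigma(i)}=y_i\quad(i\in[2^D]).\tag{1}$$

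**Words.** Let $H=2^h=2^D/K$, and let $\beta$ be the least power of $p$ above $D$. Cut $y$ into $K$ consecutive blocks of $H$ bits. Store each block as a *word*, the integer that has these bits as its base-$\beta$ digits. We call the digit positions *slots*. For a set $I$ of slots, put $U_I=\sum_{i\in I}\beta^i$. Words are free variables with mask $U_{[H]}$.

Since $H$ divides $Q$ and $\beta>4$, the first part of (1) amounts to $K/4$ equations. Each says that four words sum to a variable pinned to $U_{[H]}$.

**Shifts.** We take the multiplier
$$c=\sum_{j<h}\beta^{2^j}.$$
For $j<h$, call $I\subseteq[H]$ *$j$-aligned* if bit $j$ is zero in all its members and, when $j>0$, bit $j-1$ is the same in all its members. For such a set,
$$i+2^{j'}\ne i'+2^j\qquad\text{whenever } i,i'\in I\text{ and }j'\ne j.\tag{2}$$
If $j'>j$, the two sides differ in bit $j$. If $j'<j$, equality would make the residues of $i$ and $i'$ modulo $2^{j+1}$ differ by $2^j-2^{j'}\ge2^{j-1}$. But these residues lie among $2^{j-1}$ consecutive integers.

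Let $I'=I+2^j$ and consider the *shift equation*
$$cx=z+w,\qquad x\sqsubseteq U_I,\quad z\sqsubseteq U_{I'},\quad w\sqsubseteq(\beta-1)\,U_{[2H]\setminus I'}.\tag{3}$$
Each slot of $cx$ receives at most $h<\beta$ bits, so there are no carries, and no slot beyond $2H-1$ is used. By (2), slot $i+2^j$ with $i\in I$ receives only the bit in slot $i$ of $x$. Hence (3) forces $z=\beta^{2^j}x$, while $w$ takes the remaining slots. Any admissible value of $x$, or of $z$, extends to exactly one solution.

**Routing.** Factor $\sigma=\pi_{2D}\circ\dots\circ\pi_1$ by Lemma 1. Define $y^{(0)}=y$ and $y^{(t)}_{\pi_t(i)}=y^{(t-1)}_i$, and introduce $K$ words for each $y^{(t)}$. The second part of (1) says $y^{(2D)}=y^{(0)}$, which takes $K$ equations. It remains to express each step $\pi_t$, which swaps some disjoint pairs of positions $i$ and $i+2^j$, where $j=j_t$ and bit $j$ of $i$ is zero.

If $j\ge h$, the words form pairs $x,x'$ that exchange some set $I$ of slots. The new words $z,z'$ are given by
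$$x=x_1+x_2,\qquad x'=x_1'+x_2',\qquad z=x_1+x_2',\qquad z'=x_1'+x_2,$$
where $x_2,x_2'$ have mask $U_I$ and $x_1,x_1'$ have mask $U_{[H]\setminus I}$.

If $j<h$, the swaps stay inside each word. The slots of a word $x$ that move up split into two $j$-aligned sets $I_0,I_1$, possibly empty. Write $x$ as a sum of five variables, masked to $I_0$, $I_1$, $I_0+2^j$, $I_1+2^j$ and the remaining slots. Four shift equations move the first two parts up and the next two down. The new word is the sum of the four moved parts and the fifth part.

Each step uses $O(K)$ equations of at most six terms, and all new variables are uniquely determined by $y$. The range is $R=\beta^{2H}$, where $\beta\le pD$ and $N/K\le H=O(N/K)$. ∎

**Example 2.** With $H=4$ we have $c=\beta+\beta^2$. The set $\{0,2\}$ is 0-aligned, and
$$c\,(x_0+x_2\beta^2)=(x_0\beta+x_2\beta^3)+(x_0\beta^2+x_2\beta^4).$$
The masks in (3) send the first bracket to $z$ and the second to $w$. Other masks select the shift by two. It matters that one multiplier serves all distances, because a fixed MLN has only a fixed number of weights.

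## 3 Wiring with Low Boolean Rank

The evidence must say which variables occur in which equations. We now arrange this for $k$ equations with rank about $\frac12\log k$.

### 3.1 Layered Systems

Take a masked system with $k\ge2$ equations and put $d=\lceil\log k\rceil+3$. Using new variables with mask 0, pad it to $2^{d-3}$ equations of exactly eight terms. Give each term an address $a\in\{0,1\}^d$ whose first $d-3$ bits name its equation. Apply Lemma 1 to a permutation that cycles through the addresses of each variable, obtaining new factors $\pi_t$ and coordinates $j_t$.

The *layered system* has variables $x_{t,a}$ for all layers $t\in[2d]$ and addresses $a$. Its equations are of two kinds.

- The *checks* are the padded equations, with $x_{0,a}$ as the variable of term $a$.
- The *wires* are $x_{t-1,a}=x_{t\bmod 2d,\;\pi_t(a)}$, for $1\le t\le2d$ and all $a$. We write them with coefficient $1$ on the even layer and $-1$ on the odd layer.

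The wires join the new variables into cycles, one for each old variable. Every variable on a cycle inherits the old variable's mask and its status as free or pinned. The number of solutions is therefore unchanged. We will use that every cycle has even length and that the number of equations is even.

Form a bipartite graph $G$. Its left nodes are the equations, and each is adjacent to the variables it contains. Each equation also gets one private right neighbor, called its *switch*. Left nodes thus have degree at most nine.

### 3.2 Factorizing the Non-Edges

**Lemma 4.** *In time $2^{O(d)}$ one can build a Boolean matrix $\mathbf P$ on the nodes of $G$, with a factorization of size $d/2+O(\log^9d)$, such that the diagonal is all ones, and a left node $u$ is adjacent to a right node $v$ if and only if $\mathbf P_{uv}=\mathbf P_{vu}=0$.*

*Proof.* Give the switch of wire $(t,a)$ layer $2d+t$ and address $a$. Give the switch of a check layer $2d$ and the address of the check's first term. Every right node $v$ is now identified by its layer and its address $\alpha(v)$, which we view as a set of coordinates. For a left node $u$, let $\alpha(u)$ be the intersection of the addresses of its neighbors.

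Each layer has a set $J$ of at most five coordinates such that $\alpha(v)\setminus\alpha(u)\subseteq J$ for every edge $uv$ with $v$ in that layer. It consists of the last three coordinates and the at most two coordinates $j_t$ of wires that touch the layer. Define the *tag* of $v$ to be its layer, the size $|\alpha(v)|$, and the set $\alpha(v)\cap J$. There are $O(d^2)$ tags, which we encode as strings of $O(\log d)$ bits.

We claim that $v$ is adjacent to $u$ exactly when $\alpha(u)\subseteq\alpha(v)$ and $v$ has the same tag as some neighbor $v'$ of $u$. Necessity is clear. For sufficiency,
$$\alpha(v')\subseteq\alpha(u)\cup(\alpha(v')\cap J)\subseteq\alpha(v).$$
The two addresses have the same size and the layers agree, so $v=v'$.

The non-edges are therefore the union of the following rectangles.

- For each coordinate $j$, take $\{u: j\in\alpha(u)\}\times\{v: j\notin\alpha(v)\}$.
- For each assignment $\xi$ to at most nine tag bits, take $\{u:\text{no neighbor's tag matches }\xi\}\times\{v:\text{the tag of }v\text{ matches }\xi\}$.

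None of these contains an edge. If the tag of $v$ differs from those of all neighbors of $u$, then choosing one differing bit per neighbor gives a suitable $\xi$.

List these $d+O(\log^9d)$ rectangles as $A_i\times B_i$ for $1\le i\le2n$, adding an empty one if needed. We store half of them in each direction of the relation. Let $\mathbf P$ be the union of
$$(A_i\cup B_{n+i})\times(B_i\cup A_{n+i}),\qquad 1\le i\le n,$$
and the two rectangles left $\times$ left and right $\times$ right. For left $u$ and right $v$, we have $\mathbf P_{uv}=1$ exactly when one of the first $n$ rectangles contains $(u,v)$. Likewise, $\mathbf P_{vu}=1$ exactly when one of the last $n$ does. ∎

## 4 Counting Solutions by Conditioning

We first allow ourselves unary evidence and adjustable weights, and then remove both.

### 4.1 A Two-Variable Model

Consider the seven formulas
$$\varphi_0=\mathrm s(X),$$
$$\varphi_i=\mathrm s(X)\wedge\mathrm s(Y)\wedge\mathrm{left}_i(X)\wedge\mathrm{right}_i(Y)\wedge\neg\mathrm{link}(X,Y)\wedge\neg\mathrm{link}(Y,X)\qquad(1\le i\le6),$$
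where $\varphi_i$ has weight $\ln\lambda_i$.

Take a layered system of range $R$, and let $M+1$ be the least power of $p$ above $8R^2$. Replace each node of $G$ by a class of objects. An equation gets $M$ objects, a variable $v$ gets as many objects as its mask $\mu_v$, and a switch gets one. Let $m_0$ be the total.

The evidence on link copies $\mathbf P$ to these classes, which keeps the size of the factorization. We observe that s is true on the objects of pinned variables, and leave it unobserved elsewhere. The other predicates hold exactly on the following classes.

| $i$ | $\mathrm{left}_i$ | $\mathrm{right}_i$ |
|---|---|---|
| 1, 2, 3 | checks | layer-0 variables whose check coefficient is $1$, $-1$, $c$, respectively |
| 4, 5 | wires | variables in even, odd layers, respectively |
| 6 | all equations | switches |

Let $Z(\lambda_0,\dots,\lambda_6)$ be the total weight of the worlds that agree with this evidence. It is a polynomial of degree at most $\delta=m_0^2$ in each variable. Its coefficients are nonnegative integers with sum at most $2^{m_0}$.

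**Lemma 5.** *Let $g$ generate the multiplicative group of the field $\mathbb F_{M+1}$. In this field, $Z(-1,g,g^{-1},g^c,g,g^{-1},0)$ equals the number of solutions of the system modulo $p$.*

*Proof.* Let $x_v$ count the objects of variable $v$ on which s is true. Then $0\le x_v\le\mu_v$, and $x_v=\mu_v$ if $v$ is pinned. For a variable $v$ in equation $u$, exactly one formula $\varphi_{i(u,v)}$ connects their classes. Put $\Lambda_u=\prod_{v\in u}\lambda_{i(u,v)}^{x_v}$.

Given $x$ and the switch of $u$, the $M$ objects of $u$ are independent. Summing over them and over the switches gives
$$Z=\sum_x\ \prod_v\binom{\mu_v}{x_v}\lambda_0^{x_v}\ \prod_u\Big[(1+\lambda_0\Lambda_u)^M+\lambda_0(1+\lambda_0\lambda_6\Lambda_u)^M\Big].$$

Write equation $u$ as $\ell_u(x)=0$. At the stated point, $\Lambda_u=g^{\ell_u(x)}$, and the bracket becomes
$$\big(1-g^{\ell_u(x)}\big)^M-1.$$
Since $|\ell_u(x)|<8R^2\le M$, we have $g^{\ell_u(x)}=1$ only if $\ell_u(x)=0$. Every nonzero field element has $M$-th power 1. So the bracket is $-1$ if the equation holds, and $0$ otherwise.

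Only vectors $x$ that satisfy all equations remain. For these the brackets multiply to 1, because their number is even. Such a vector is constant on each wire cycle, and the cycles have even length. By Lemma 2, the product over $v$ is then 1 if all masks are respected, and 0 otherwise. ∎

Values of $Z$ can be obtained from marginals. List the objects with unobserved s as $o_1,\dots,o_n$, and let $n'$ count the objects of pinned variables. The world in which every $\mathrm s(o_j)$ is false has weight $\lambda_0^{n'}$. For positive $\lambda$, the chain rule gives
$$\frac{\lambda_0^{n'}}{Z(\lambda)}=\prod_{j=1}^n\Pr\big(\neg\mathrm s(o_j)\ \big|\ \text{evidence},\neg\mathrm s(o_1),\dots,\neg\mathrm s(o_{j-1})\big).\tag{4}$$

### 4.2 Encoding Unary Evidence in Binary

Let $\mathrm{lab}_1,\dots,\mathrm{lab}_{21}$ list the twelve left and right predicates, two new predicates on and off, and seven predicates $\mathrm{dial}_0,\dots,\mathrm{dial}_6$ that we use below. We add predicates $\mathrm{key}_1,\dots,\mathrm{key}_{21}$ and the following hard formulas.
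$$\begin{aligned}
&\mathrm{on}(X)\Rightarrow\mathrm s(X),\qquad \mathrm{off}(X)\Rightarrow\neg\mathrm s(X),\\
&\neg\mathrm{link}(X,X)\Leftrightarrow\textstyle\bigvee_i\mathrm{key}_i(X),\\
&\neg(\mathrm{key}_i(X)\wedge\mathrm{key}_j(X))&&(i\ne j),\\
&\neg(\mathrm{key}_i(X)\wedge\mathrm{key}_j(Y)\wedge\mathrm{link}(X,Y))&&(i\ge j),\\
&\mathrm{key}_i(X)\Rightarrow\big(\mathrm{lab}_i(Y)\Leftrightarrow(\mathrm{link}(X,Y)\wedge\mathrm{link}(Y,Y))\big).
\end{aligned}\tag{5}$$
Call the resulting two-variable MLN $\Delta_2(\lambda)$.

To impose chosen labels, add 21 *anchor* objects. Anchor $i$ links to the anchors $j>i$ and to the old objects that should satisfy $\mathrm{lab}_i$. No other links involve anchors. This takes 21 more rectangles.

Old objects have self-links, so exactly the anchors carry keys, one each. Key indices increase strictly along links, so anchor $i$ carries $\mathrm{key}_i$. The last formula then fixes the intended labels and makes all labels false on anchors. In particular, the s-atoms of anchors are independent of all others. Observations of s are expressed through on and off.

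Every factor in (4) is thus a marginal of $\Delta_2(\lambda)$ given evidence on link alone, and this evidence has positive probability.

### 4.3 Fixing the Weights

Our final model $\Delta$ has the hard formulas (5) and the seven weighted formulas
$$\ln2\qquad\mathrm{dial}_i(V)\wedge\varphi_i\qquad(0\le i\le6),$$
where $V$ is a third logical variable. If $n_i$ objects satisfy $\mathrm{dial}_i$, this acts as $\lambda_i=2^{n_i}$. All marginals of $\Delta$ are rational.

**Lemma 6.** *The coefficients of $Z$ can be computed in time $m_0^{O(1)}$ from exact marginals of $\Delta$. The queries have $m_0+m_0^2+21$ objects and evidence on link alone, with a factorization of size $d/2+O(\log^9d)$.*

*Proof.* Before adding the anchors, add $\delta=m_0^2$ objects that link to each other and to themselves, which takes one rectangle. Label them off, and label $n_i$ of them $\mathrm{dial}_i$. Equation (4) now evaluates $Z$ at any point of $\{2^0,\dots,2^\delta\}^7$. Interpolation on this grid recovers $Z$, using numbers with polynomially many bits. ∎

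## 5 Complexity of Low-Rank Evidence

The task is to compute $\Pr_m(q\mid e)$ exactly, where $q$ is a ground literal and $e$ is evidence on link of Boolean rank at most $r$. Algorithms are deterministic, and may be handed a factorization of size $r$. We first check that $\Delta$ lies within the scope of the positive result of [1], by the standard counting argument [1, 4].

**Proposition 7.** *The MLN $\Delta$ is domain-liftable, and $\Pr_m(q\mid e)$ can be computed in time $m^{O(4^r)}$.*

*Proof.* The *cell* of an object $o$ is the assignment to its unary atoms and to $\mathrm{link}(o,o)$. There are constantly many cells, and their sizes determine the $n_i$. Given the $n_i$, the weight of a world is a product over objects and unordered pairs of objects. The factor of a pair depends only on its two cells and its two link atoms.

Without evidence, sum out the link atoms pair by pair, and then sum over the cell sizes with multinomial coefficients. With evidence, group the objects that have equal rows and equal columns. There are at most $4^r$ groups, and link is constant on each ordered pair of groups. Sum over the number of objects from each group in each cell, which gives $m^{O(4^r)}$ terms. In both cases, the at most two objects in $q$ are treated as groups of their own. ∎

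The next result needs no complexity assumption.

**Theorem 8.** *Given a circuit of size $N$ and a power of two $K$ with $4\le K\le N$, its satisfying assignments can be counted in deterministic time $2^{O(N\log N/K)}$ with an oracle for exact marginals of $\Delta$. Every query has evidence on link alone, comes with a factorization of size $r$, and satisfies*
$$2^{N/K}\le m\le2^{O(N\log N/K)},\qquad r\le\big(\tfrac12+o(1)\big)\log(K\log N),$$
*where $o(1)$ tends to zero as $N$ grows, uniformly in $K$.*

*Proof.* Let $p$ be one of the first $N+1$ primes, so that $\log p=O(\log N)$. Apply Lemma 3 and pass to the layered system. Then $d\le\log(K\log N)+O(1)$ and
$$2^{N/K}\le R\le m_0\le O(d\,2^d\,pR^2)=2^{O(N\log N/K)}.$$
Lemma 6 recovers $Z$ with queries of the stated size and rank. We find $\mathbb F_{M+1}$ and $g$ by exhaustive search in time $M^{O(1)}$. Lemma 5 then gives the count modulo $p$. The product of the primes exceeds $2^N$, so the Chinese remainder theorem gives the count itself. ∎

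We use two hypotheses about deterministic algorithms for satisfiability of CNF formulas of $L$ bits.

- **SH** (the Satisfiability Hypothesis [7]). For no $\varepsilon>0$ is there an algorithm with running time $O(2^{L^{1-\varepsilon}})$.
- **Quasilinear SH.** For some constant $C>0$ there is no algorithm with running time $O(2^{L/\log^CL})$.

The second implies the first. By Schnorr's completeness theorem [10], the second holds unless every problem in nondeterministic time $n\,\mathrm{polylog}\,n$ is in deterministic time $2^{O(n)}$. The recently announced algorithms leave SH open [8, 9]. To our knowledge they leave the quasilinear version open as well.

**Theorem 9.** *Fix $1\le b<4$, and consider exact marginals of $\Delta$ given evidence on link of Boolean rank at most $r$.*

*(a) Under SH, they cannot be computed in time $2^{2^{O(r)}}\,m^{O(b^r)}$. For no $\varepsilon>0$ can they be computed in polynomial time on all evidence with $r\le\varepsilon\log\log m$.*

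*(b) Under Quasilinear SH, there is $\gamma>0$ such that they cannot be computed in time $2^{2^{2^{\gamma r}}}\,m^{O(b^r)}$. For some constant $C'$ they cannot be computed in polynomial time on all evidence with $r\le C'\log\log\log m$.*

*Proof.* A formula of $L$ bits gives a circuit of size $N=\Theta(L)$, after padding if necessary. Write $b=4^{1-\eta}$ with $0<\eta\le1$, and put $S=K\log N$. The queries of Theorem 8 satisfy $b^r\le S^{1-\eta+o(1)}$, and $2^r\le S$ for large $N$. An algorithm with running time $f(r)\,m^{O(b^r)}$ therefore decides satisfiability in a time $T$ with
$$\log T\le\log f(r)+\frac{N\log^2N}{S^{\eta-o(1)}}.\tag{6}$$

For (a), suppose $f(r)=2^{2^{Ar}}$ with $A\ge1$. Choose $K$ so that $S=\Theta(N^{1/(2A)})$. The first term of (6) is $O(\sqrt N)$ and the second is $N^{1-\eta/(2A)+o(1)}$, contradicting SH. These queries have $\log m\ge\sqrt N$ for large $N$, and so $r\le(\log\log m)/A$. Taking $b=1$ and $A\ge1/\varepsilon$ proves the second claim.

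For (b), let $C$ be the constant of the hypothesis. Put $\theta=(C+3)/\eta$ and $\gamma=1/(2\theta)$, and choose $K$ so that $S=\Theta(\log^\theta N)$. Then $2^{\gamma r}=O(\sqrt{\log N})$, so the first term of (6) is $N^{o(1)}$. The second is $N/(\log N)^{C+1-o(1)}$, which contradicts the hypothesis. These queries have $\log m\ge\sqrt N$ and $r=O(\log\log N)=O(\log\log\log m)$, which proves the second claim. ∎

The third logical variable served only to vary the weights, and can be traded for numerical precision. Put $E_j=2^{2^j}$ and define the polynomial-time computable reals
$$\lambda_i^*=1+\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ 7)}2^{-E_j}\ \in(1,2)\qquad(0\le i\le6).$$

**Theorem 10.** *Theorems 8 and 9 also hold for two-variable models in each of the following settings.*

*(i) Exact marginals of $\Delta_2(\lambda)$, where $\lambda\in\{1,\dots,m^2+1\}^7$ is part of the input.*

*(ii) Marginals of the fixed model $\Delta_2(\lambda^*)$ to additive error $2^{-\tau}$, where $\tau$ is part of the input and running times may have an extra factor $\tau^{O(1)}$.*

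*Proof.* Only Lemma 6 needs to be replaced. For (i), use (4) and interpolate on $\{1,\dots,\delta+1\}^7$.

For (ii), the product in (4) is at least $2^{-8\delta}$. Polynomially many bits of each marginal thus give any desired polynomial number of bits of $Z(\lambda^*)$. We show that this one number reveals $Z$.

Take the least $j$ with $E_j\ge30\delta$, so that $E_{j+8}=\delta^{O(1)}$. Let $\bar\lambda$ be $\lambda^*$ with all terms of index above $j$ removed. The polynomial
$$F(y)=2^{7\delta E_j}\,Z(\bar\lambda+y)$$
has nonnegative integer coefficients. Their sum is at most $2^{7\delta E_j+\delta}\,3^{7\delta}<2^{E_{j+1}}$.

Let $y^*$ consist of the next term of each series. Its entries are $2^{-E_{j+1}},\dots,2^{-E_{j+7}}$ in some order. All individual degrees are at most $\delta<E_{j+1}$, so distinct monomials evaluate at $y^*$ to distinct integer powers of $2^{-E_{j+1}}$. The coefficients of $F$ are therefore digits of $F(y^*)$ in base $2^{E_{j+1}}$, at known positions.

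The number $F(y^*)$ is a multiple of $2^{-2\delta E_{j+7}}$. Each partial derivative of $F$ is at most $\delta\,2^{E_{j+1}}$ on $[0,1]^7$, and so
$$\big|F(y^*)-2^{7\delta E_j}Z(\lambda^*)\big|\le7\delta\,2^{E_{j+1}}\,2^{1-E_{j+8}}<2^{-2\delta E_{j+7}-2}.$$
Rounding a $\delta^{O(1)}$-bit approximation recovers $F(y^*)$, then $F$, and then $Z$. ∎

## 6 Conclusions

Bounded Boolean rank gives polynomial-time inference in our models, but under SH the known algorithm leaves little room for improvement. The base 4 in its exponent is optimal, and no doubly exponential factor buys a smaller one. Under Quasilinear SH, exact inference is already superpolynomial at rank $O(\log\log\log m)$. Evidence of bounded treewidth, by contrast, costs only a singly exponential factor in two-variable models [5].

We have not excluded time $f(r)\,m^{O(1)}$ for *every* function $f$, and there is a reason why our method stops at three exponentials. Up to renaming objects, evidence of rank $r$ is described by $4^r$ class sizes, that is, by $O(4^r\log m)$ bits. A reduction that stores an $N$-bit instance in one query, with $\log m\le N/\log N$, thus needs $r=\Omega(\log\log\log m)$. Going lower calls for a different source of hardness or for compressing the instance, an obstacle of the kind studied by Braulov et al. [18].

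Our bounds concern exact or high-precision answers, and say nothing about approximation to constant error. We also leave open whether they hold for a two-variable model in which all factors $\exp(w)$ are fixed rationals.
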